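# Sharp Bit Complexity of High-Dimensional Multivariate Linear Regression for Feature-Distributed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the predictors of a multivariate linear regression are stored on different computing nodes, the two-stage relaxed greedy algorithm of Huang and Tsay (2024) estimates the coefficients at a communication cost free of the number of predictors. Its error bound is not minimax, its cost bound grows polynomially with the sparsity, and its guarantee needs three conditions on the strength and geometry of the signal. We propose a quantized stagewise greedy algorithm (QSGA) that needs none of these conditions and attains the minimax rate. The total length of its messages has a bound that is free of the sparsity. For a scalar response with $n$ observations and coefficients of bounded $\ell_1$ norm, this length is $O(n)$ bits. In general, for $p$ predictors of dimension $q$ and coefficients of total rank $r$ and nuclear norm $\Lambda$, the leading term in the cost of Frobenius error $\varepsilon$ is $r\Lambda^2(q+\log p)/\varepsilon^2$ bits. We prove a matching lower bound for all interactive randomized protocols when $\Lambda^2$, in units of the noise variance, is at most of the order of both $r$ and the number of nodes.

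**Keywords:** Distributed computing, Reduced-rank regression, Greedy algorithms, Quantization, Communication lower bounds

## 1 Introduction

In many data sets, different groups of variables measured on the same subjects are kept on different machines. A regression on such feature-distributed data cannot be fitted locally, because the coefficient of one predictor depends on its correlation with predictors stored elsewhere. The basic question is how much the machines must communicate to match the accuracy of the pooled data.

Huang and Tsay (2024) studied this question for a $d$-dimensional response and $p$ multivariate predictors. Their two-stage relaxed greedy algorithm (TSRGA) transmits one rank-one matrix, that is, $n+d$ real numbers, per iteration. Their main result (Theorem 3 and Corollary 4) bounds both the number of iterations and the squared error in terms of a quantity $\kappa_n=O_p(s_n^4)$. The sparsity parameter $s_n$ is at least of order $r^2$, where $r$ is the total rank of the coefficient matrices. The result assumes lower bounds on the nonzero singular values of the coefficients and of the marginal covariances, as well as a "local revelation" condition. The authors point out that their error bound is generally not minimax.

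This paper proposes a quantized stagewise greedy algorithm (QSGA), which rests on two ideas. First, it takes short forward and backward rank-one steps at a decreasing sequence of scales. The backward steps keep the rank small, so neither screening nor a preliminary estimate of the singular subspaces is needed. Second, each rank-one matrix is sent as an unbiased random approximation whose resolution is proportional to its size. The approximation errors form a martingale, whose effect is governed by the nuclear norm of the coefficients.

Under the first four of the six assumptions of Huang and Tsay, QSGA replaces $s_n^4$ by $s_n^{1/2}$ in both the error and the number of iterations, and by $r$ if a bound on the noise level is known. It also removes a logarithmic factor and an additive term from the error. With Gaussian noise and predictors of dimension $q$, the leading term in the total length of its messages is at most of order
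$$n\min\{d,\ q+\log p\}\quad\text{bits},$$
whatever the sparsity. We then prove lower bounds for arbitrary interactive protocols. They show that the error is minimax and that, in the regime specified in Section 4, the number of bits is optimal up to a constant.

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$, $\|\cdot\|_{op}$, $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. The trace inner product is $\langle\cdot,\cdot\rangle$, and $\sigma_i(\cdot)$ is the $i$-th largest singular value. The symbols $\wedge$ and $\vee$ denote minimum and maximum. Logarithms are natural. The positive constants $c,C$ may change from line to line and depend only on the constant $\mu$ of Section 3.1. In Section 4 they are absolute.

## 2 Distributed framework and quantized stagewise greedy algorithm

### 2.1 Model and distributed framework

The model is
$$Y=\sum_{j=1}^pX_jB_j^*+E,\tag{1}$$
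where $Y,E\in\mathbb R^{n\times d}$ and $X_j\in\mathbb R^{n\times q_j}$. Let $q=\max_jq_j$. We identify $(B_1,\dots,B_p)$ with the block-diagonal matrix $B=\mathrm{diag}(B_1,\dots,B_p)$, so that ranks and nuclear norms add over blocks. Put
$$\mathcal XB=\sum_jX_jB_j,\qquad \mathcal X^\top R=\mathrm{diag}(X_1^\top R,\dots,X_p^\top R),\qquad \xi_E=\|\mathcal X^\top E\|_{op}.$$
An *atom* $A=[j,u,v]$ has $j$-th block $uv^\top$, with $\|u\|=\|v\|=1$, and all other blocks zero. Singular value decompositions (SVDs) are computed block by block according to a fixed rule, so their terms are positive multiples of atoms.

The predictors are partitioned among $M$ workers. Every worker knows $Y$ and a shared random seed, and must output the coefficient estimates for its own predictors. We consider two measures of communication.

- The *per-worker traffic* is the number of bits that one worker exchanges with a master node that relays messages. This is the bit version of the per-node cost of Huang and Tsay.
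- The *total cost* is the number of bits written by all workers on a public board. The contents of the board and the seed determine who writes next.

### 2.2 Quantized rank-one messages

For $z\in\mathbb R^n$ with $\|z\|\le1$ and an integer $\nu\ge1$, define a random vector $Q_\nu(z)$ as follows.

If $\nu\le n$, take fresh shared vectors $g_1,\dots,g_\nu\sim N(0,I_n)$. The sender draws conditionally independent signs $s_i$ with mean $\|z\|\,\mathrm{sgn}\langle g_i,z\rangle$ and transmits them. Then
$$Q_\nu(z)=\sqrt{\pi/2}\;\nu^{-1}\sum_is_ig_i.$$
If $\nu>n$, the sender rounds each coordinate of $\sqrt\nu z$ to an adjacent integer, independently and without bias. It transmits this integer vector, and $Q_\nu(z)$ is that vector divided by $\sqrt\nu$.

**Lemma 1.** *Transmitting $Q_\nu(z)$ takes at most $Cn\log(1+\nu/n)$ bits. For every $w\in\mathbb R^n$,*
$$\mathbb E\exp\langle w,Q_\nu(z)-z\rangle\le\exp(\pi\|w\|^2/\nu).$$

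The inputs of QSGA are the constants $\mu$ and $\Lambda$ of Section 3.1, a target level $0<\lambda\le\Lambda/2$, a failure probability $\delta\in(0,1)$, and a rank budget $\bar r\in[1,\infty]$. Let $a\ge1$ be the constant of Lemma 8, which depends only on $\mu$, and put
$$T=\Lambda/\lambda,\qquad \bar q=q+\log(p/\delta),\qquad b=\lceil4000\mu^2aT\bar q\rceil .$$

All workers maintain a common approximation $\hat F$ of the fitted values. At level $\gamma$, the owner of predictor $j$ *sends* the matrix $hA$, where $A=[j,u,v]$, in three steps.

1. It computes the *weight* $m=\lceil|h|/\gamma\rceil$ and the vector $z=hX_ju/(m\gamma\sqrt{\mu n})$.
2. It writes $v$ in a common orthonormal basis of the row space of $Y$, whose dimension is $d'\le n\wedge d$. It rounds the coordinates toward zero to multiples of $(4\mu aT\sqrt{d'})^{-1}$. The result $\tilde v$ satisfies $\|\tilde v\|\le1$ and $\|\tilde v-v\|\le(4\mu aT)^{-1}$.
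3. It broadcasts $m$, $Q_{mb}(z)$ and $\tilde v$. Every worker adds $m\gamma\sqrt{\mu n}\,Q_{mb}(z)\tilde v^\top$ to $\hat F$.

By induction, the rows of $\hat F$, $G_j$ and $B_j$ in the algorithm below lie in the row space of $Y$. Hence step 2 is well defined.

### 2.3 Stagewise updates and a stopping criterion

**Algorithm 1 (QSGA).** Initialize $B=0$ and $k_0=\lceil\log_2(\mu T)\rceil$. For $k=k_0,k_0-1,\dots,1$, run the following stage at level $\gamma=2^k\lambda$.

1. Set $\hat F=0$ and send every term of the SVD of $B$.
2. Each worker computes its blocks of $G=n^{-1}\mathcal X^\top(Y-\hat F)$. Block $j$ offers a move in the following cases.
   - *Forward.* If $\|G_j\|_{op}>11\gamma$, let $A$ be the leading atom in the SVD of $G_j$, and let $h=2\gamma/\mu$.
   - *Backward.* Otherwise, if the SVD of $B_j$ has a term $\beta A$ with $\beta\le\gamma/\mu$ or $\langle G,A\rangle<2\gamma$, take this $A$ and let $h=-\min\{\beta,\gamma/\mu\}$.
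3. If no block offers a move, the stage is complete. Otherwise the first worker with a move sets $B\leftarrow B+hA$ and sends $hA$, and the stage returns to step 2.

The algorithm halts early if the next message would bring the number of messages in the current stage above $a\bar r$, or their total weight above $a\Lambda/\gamma$. The output $\hat B$ is the value of $B$ at the end of the last completed stage, or $0$ if no stage was completed.

The next sender is found by a *poll*, in which every worker reports with one bit whether it has something to send. A poll adds $O(1)$ bits to the per-worker traffic and $O(M)$ bits to the total cost.

### 2.4 Related algorithms

Besides TSRGA, the closest distributed methods are the following. Bellet et al. (2015) analyzed a distributed Frank–Wolfe algorithm with real-valued messages and proved a lower bound for deterministic algorithms. Halverson et al. (2026) gave a Bayesian reduced-rank method based on sketches.

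For a scalar response and sub-Gaussian designs with bounded spectrum, Chen and Zhang (2026) reached the Lasso rate with $O(\log n)$ rounds and $O(Mn\log n)$ bits. They also gave a matching lower bound in their formulation. Their model bounds the $\ell_\infty$ norm of the coefficients rather than the $\ell_1$ norm. With bounded $\ell_1$ norm, the messages of all QSGA workers together take $O(n)$ bits, although QSGA may use more rounds.

Fixed-size forward and backward steps with a decreasing penalty go back to Zhao and Yu (2007). Related schemes appear in Zhang (2011), Rao et al. (2015) and Tibshirani (2015). Fast rates for continuation and hard thresholding (Xiao and Zhang, 2013; Jain et al., 2014) rely on upper bounds for sparse eigenvalues, which we do not assume. Errors proportional to the rank are known for centralized nuclear-norm estimators (Negahban and Wainwright, 2011; Li et al., 2019). Our contribution concerns the communication needed to attain them.

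The two branches of $Q_\nu$ come from one-bit compressed sensing (Plan and Vershynin, 2013) and gradient quantization (Alistarh et al., 2017). Allocating effort in proportion to coefficient size is in the spirit of Maurey's sampling argument. Cesa-Bianchi et al. (2011) used such sampling for partially observed attributes, and Acharya et al. (2019) for data partitioned by samples.

Our lower bound builds on the two-party inequality of Hadar et al. (2019). Its multi-party extension is similar in spirit to the distributed data processing inequality of Braverman et al. (2016). Rahmani et al. (2025) and Tan and Han (2026) gave two-party bounds for covariance estimation with split features. Encoding a coefficient in a cross-covariance also appears in the privacy bounds of Auddy et al. (2026).

## 3 Communication complexity of QSGA

### 3.1 Assumptions

We treat the data as fixed. Let $\mu\ge1$, let $K$ be a positive integer, and write $X(J)=(X_j:j\in J)$.

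**(A1)** $\|X_j\|_{op}^2\le\mu n$ for all $j$.

**(A2)** $\lambda_{\min}\big(n^{-1}X(J)^\top X(J)\big)\ge\mu^{-1}$ whenever $1\le|J|\le K$.

**(A3)** $\|B^*\|_*\le\Lambda$.

With probability tending to one, these follow from conditions (C1), (C3) and the first half of (C4) of Huang and Tsay, with $K=2K_n$ and $\Lambda=L\sqrt d$. Here $L$ is a constant, and their (C2) says that $K_n\to\infty$ and $K_n\xi_E=O_p(n\sqrt d)$.

The second half of (C4) requires every nonzero singular value of $B^*$ to be at least $\sqrt{d/s_n}$, where $s_n$ is non-decreasing and $s_n^2=o(K_n)$. It implies $r:=\mathrm{rank}(B^*)\le Ls_n^{1/2}$.

We need no counterpart of their marginal signal condition (C5) or their local revelation condition (C6). The latter generically fails when two correlated multivariate predictors act on the same single direction of a multivariate response.

### 3.2 Main results

Define the effective rank
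$$N(\gamma)=\sum_i\min\{1,\sigma_i(B^*)/\gamma\}\le\min\{r,\Lambda/\gamma\}.$$
For $1\le x\le T$, define
$$\Psi(x)=nx\log^2\left(1+\sqrt{\frac{T^2\bar q}{nx}}\right)+(n\wedge d)\,x\log\frac{2T}{x}\,\log T .$$
Since $\log(1+y)\le y$, the first term is at most $T^2\bar q$. Since also $x\log(2T/x)\le T$, we obtain a bound that is free of the sparsity:
$$\Psi(x)\le T^2\bar q+(n\wedge d)\,T\log T.\tag{2}$$

**Theorem 2.** *Assume (A1)–(A3). With probability at least $1-\delta$ over the randomization of QSGA, the following statements hold.*

*(i) Let $x=1\vee N(\lambda)$. If $\xi_E\le n\lambda$ and $x\le\bar r\wedge(K/C)$, then $\mathrm{rank}(\hat B)\le Cx$ and*
$$\|\hat B-B^*\|_F^2+n^{-1}\|\mathcal X(\hat B-B^*)\|_F^2\le Cx\lambda^2 .$$

*(ii) Let $x=\bar r\wedge T$. If $r\le\bar r\le K/C$, then, with no condition on the noise,*
$$\|\hat B-B^*\|_F^2\le C\bar r\max\{\lambda,\xi_E/n\}^2 .$$

*In both cases, QSGA uses at most $Cx\log(2T/x)$ messages and polls. The total length of the messages and the per-worker traffic are at most $C\Psi(x)$ bits.*

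Part (i) allows $\bar r=\infty$. It therefore adapts to unknown sparsity, and it covers coefficients that are only approximately of low rank. Part (ii) needs no bound on the noise and gives a direct comparison with TSRGA.

**Corollary 3.** *Assume (C1)–(C4) of Huang and Tsay and $\xi_E=O_p(\xi_n)$, where $\xi_n\le Ln\sqrt d/2$. Run QSGA with $\Lambda=L\sqrt d$, $\lambda=\xi_n/n$, $\delta=1/n$ and $\bar r=1\vee Ls_n^{1/2}$. Then*
$$\frac1d\sum_{j=1}^p\|\hat B_j-B_j^*\|_F^2=O_p\left(\frac{s_n^{1/2}\xi_n^2}{n^2d}\right),$$
*and the number of messages is $O_p(s_n^{1/2}\log T)$, where $T=Ln\sqrt d/\xi_n$. If $\mathbb P(\xi_E\le\xi_n)\to1$, then $s_n^{1/2}$ can be replaced by $1\vee r$ in both bounds.*

The corollary follows from Theorem 2 because $r\le\bar r=o(K_n)$. In comparison, after also assuming (C5) and (C6), Huang and Tsay obtain the error
$$O_p\left(\frac{\kappa_n\xi_n^2}{n^2d}\log\frac{n^2d}{\xi_n^2}+\frac{\xi_n^2}{n^2\delta_n^2}\mathbf 1\{J_o\ne\emptyset\}\right)$$
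from order $\kappa_n\log(n^2d/\xi_n^2)$ real-valued second-stage messages. Here $\delta_n$ and $J_o$ come from (C5). Their $\kappa_n$ is $O_p(s_n^4)$, and it is at least $r$ whenever their screening step succeeds.

In the following examples, $E$ has independent $N(0,1)$ entries and is independent of the design. We take $\Lambda=L\sqrt d$ and $1\le r\le K/C$, and we set
$$\lambda=\sqrt{\mu/n}\,\big(\sqrt d+\sqrt q+\sqrt{2\log(p/\delta)}\big),\tag{3}$$
assumed to be at most $\Lambda/2$. Then $\xi_E\le n\lambda$ with probability at least $1-\delta$; see the proof of Corollary 5.

**Example 1 (Sparse linear regression).** Let $d=q=1$ and $\delta=1/p$. The squared error is $O(r\log p/n)$, and by (2) the messages take $O(n)$ bits in all. The bound for TSRGA is of order $ns_n^2\log(n/\log p)$ real numbers, where $s_n^2\ge r^4/L^4$.

**Example 2 (Multi-task and multi-view regression).** For general $d$ and $q$, the error is $\|\hat B-B^*\|_F^2=O(r(d+\bar q)/n)$. Since $T^2\bar q\asymp nd\bar q/(d+\bar q)$, the messages take
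$$O\big(n\min\{d,\bar q\}+rd\log^2n\big)\ \text{bits}.$$
The case $q=1$ is multi-task regression with a common support.

## 4 Lower bounds for feature-distributed data

Suppose that $q_j=q$ for all $j$, that each of $M\ge2$ workers holds $p/M$ predictors, and that $2\le r\le p/2$. Let $\mathcal P$ be the class of models (1) with the following properties.

- The rows of $(X_1,\dots,X_p)$ are independent $N(0,\Sigma)$ vectors, where $\Sigma$ is unknown and has spectrum in $[1/4,4]$.
- The entries of $E$ are independent $N(0,\sigma^2)$ variables, independent of the design.
- The coefficients satisfy $\mathrm{rank}(B^*)\le r$ and $\|B^*\|_*\le\Lambda$.

Let $\mathsf C(\varepsilon)$ be the smallest worst-case total cost of a protocol for which $\mathbb P(\|\hat B-B^*\|_F\le\varepsilon)\ge0.9$ throughout $\mathcal P$. Interaction, randomization and local computation are unrestricted.

**Theorem 4.** *Suppose $\varepsilon^2\le c\min\{\Lambda^2/r,\sigma^2\}$. Then*
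$$\mathsf C(\varepsilon)\ge c\,\frac{r\min\{\Lambda^2,\ \sigma^2(r\wedge M)\}}{\varepsilon^2}\left(q+\log\frac p{r\vee M}\right).\tag{4}$$
*If in addition $\varepsilon^2<c\sigma^2r\{d+q+\log(p/r)\}/n$, then no estimator attains accuracy $\varepsilon$, even with the pooled data.*

**Corollary 5.** *Suppose $p\ge(r\vee M)^2$, $\Lambda^2\le L^2\sigma^2(r\wedge M)$ for some $L\ge1$, and*
$$C\sigma^2r(d+q+\log p)/n\le\varepsilon^2\le c\min\{\Lambda^2/r,\sigma^2\}.$$
*Then, with $T_\varepsilon=\Lambda\sqrt r/\varepsilon$,*
$$\frac c{L^2}\,\frac{r\Lambda^2(q+\log p)}{\varepsilon^2}\le\mathsf C(\varepsilon)\le C\,\frac{r\Lambda^2(q+\log p)}{\varepsilon^2}+Cr(M+d\log T_\varepsilon)\log T_\varepsilon .$$

Unless the last term dominates, Corollary 5 determines $\mathsf C(\varepsilon)$ up to a constant, at every accuracy in the stated range down to the minimax rate. At that rate, and with $\Lambda^2\asymp\sigma^2d$ as in the examples, it gives
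$$\mathsf C(\varepsilon)\asymp n\min\{d,\ q+\log p\}\qquad\text{when }d=O(r\wedge M).$$
The condition on $d$ always holds for a response of bounded dimension.

For $M=2$, the proof of (4) uses only one column of the first worker. It therefore also applies when the master and all other workers are merged into one party. Hence the $O(n)$ per-worker traffic in Example 1 is also optimal, for every $M\ge2$, provided $p\ge r^2$ and $r^2\log p/n$ is sufficiently small.

## 5 Conclusion

QSGA attains the minimax error in feature-distributed multivariate regression without conditions on minimal signal strength or local revelation. Its communication is controlled by the nuclear norm of the coefficients and is optimal in the regime of Corollary 5.

The bounds need not match when $\Lambda^2\gg\sigma^2(r\wedge M)$. We have also not shown that the costs of polling and of sending right singular vectors are optimal. The constants were chosen to simplify the proofs, and the numerical performance of the algorithm remains to be studied.

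## Appendix A. Proofs

Define the noiseless loss and its negative gradient by
$$f(B)=\frac1{2n}\|\mathcal X(B-B^*)\|_F^2,\qquad H(B)=\frac1n\mathcal X^\top\mathcal X(B^*-B).$$
We use three elementary relations. The second holds for every atom $A$ by (A1).
$$\langle H(B),B^*-B\rangle=2f(B),\tag{5}$$
$$f(B+hA)\le f(B)-h\langle H(B),A\rangle+\mu h^2/2,\tag{6}$$
$$G-H(B)=n^{-1}\mathcal X^\top E+n^{-1}\mathcal X^\top(\mathcal XB-\hat F).\tag{7}$$
Appendix B shows that (A1) and (A2) imply
$$\|B-B^*\|_F^2\le2\mu f(B)+\mu^2\|B-B^*\|_*^2/K.\tag{8}$$

In Lemmas 6–8, we assume (A1)–(A3), fix $\gamma>0$, write $N=N(\gamma)$, and suppose $K\ge6084\mu^2N$. Let $s$ be the number of singular values of $B^*$ that exceed $\gamma$. Let $B_{(s)}$ be the sum of the $s$ largest terms in the SVD of $B$, and put
$$D=\|B_{(s)}-B^*\|_*,\qquad t=\|B-B_{(s)}\|_* .$$

**Lemma 6.** *If $2f(B)+\gamma t\le12\gamma D$, then $D+t\le CN\gamma$ and*
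$$f(B)+\|B-B^*\|_F^2+\gamma\|B-B^*\|_*\le CN\gamma^2.\tag{9}$$

*Proof.* Let $\Delta=B-B^*$ and $t^*=\|B^*-B^*_{(s)}\|_*$. Then $s\gamma+t^*=N\gamma$ and $\|B^*-B^*_{(s)}\|_F^2\le\gamma t^*$. By the Eckart–Young theorem,
$$\|B_{(s)}-B^*_{(s)}\|_F\le2\|B-B^*_{(s)}\|_F\le2\|\Delta\|_F+2\sqrt{\gamma t^*}.$$
The matrix on the left has rank at most $2s$, so
$$D\le2\sqrt{2s}\,\big(\|\Delta\|_F+\sqrt{\gamma t^*}\big)+t^*\le3\sqrt N\|\Delta\|_F+3N\gamma .$$
The hypothesis gives $t\le12D$, $\|\Delta\|_*\le13D$ and $2f(B)\le12\gamma D$. By (8),
$$\|\Delta\|_F^2\le12\mu\gamma D+169\mu^2D^2/K.$$
Combining the last two displays with the condition on $K$ yields
$$D^2\le18N\|\Delta\|_F^2+18N^2\gamma^2\le216\mu N\gamma D+D^2/2+18N^2\gamma^2 .$$
Hence $D\le433\mu N\gamma$. Substituting this into the preceding bounds proves the claims. ∎

Call $B$ *$\gamma$-stable* if $\|H(B)\|_{op}\le12\gamma$ and every term $\beta A$ of its SVD satisfies $\beta>\gamma/\mu$ and $\langle H(B),A\rangle\ge\gamma$.

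**Lemma 7.** *If $B$ is $\gamma$-stable, then (9) holds, $\mathrm{rank}(B)\le CN$ and $\|B\|_*\le12\Lambda$.*

*Proof.* By (5),
$$2f(B)=\langle H(B),B^*-B_{(s)}\rangle-\langle H(B),B-B_{(s)}\rangle\le12\gamma D-\gamma t.$$
Thus Lemma 6 applies, and $\mathrm{rank}(B)\le s+\mu t/\gamma\le CN$. Relation (5) also gives $0\le2f(B)\le12\gamma\|B^*\|_*-\gamma\|B\|_*$. ∎

Call $G$ *accurate* if $\|G-H(B)\|_{op}\le\gamma$.

**Lemma 8.** *There is a constant $a\ge1$, depending only on $\mu$, with the following property. Suppose a stage at level $\gamma$ starts from a $2\gamma$-stable matrix and is run without the stopping criterion. As long as every move has been chosen from an accurate $G$, the stage has produced at most $aN$ messages, of total weight at most $a\Lambda/\gamma$. If the stage completes with an accurate $G$, its result is $\gamma$-stable.*

*Proof.* The last claim follows directly from the absence of forward and backward moves. For the first claim, put $\eta=\gamma/\mu$ and
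$$\Phi(B)=f(B)+4\gamma(\|B\|_*-\|B^*\|_*)+9\gamma\eta\,\mathrm{rank}(B).$$
We use (6) to bound the change of $\Phi$ in each type of move.

- In a forward move, $h=2\eta$ and $\langle H(B),A\rangle\ge10\gamma$. The change is at most $(-20+2+8+9)\gamma\eta=-\gamma\eta$.
- In a backward move with $\beta>\eta$, we have $\langle H(B),A\rangle\le3\gamma$. The nuclear norm falls by $\eta$ and the rank is unchanged. The change is at most $(3+\frac12-4)\gamma\eta=-\gamma\eta/2$.
- In a backward move with $\beta\le\eta$, the block offers no forward move, so $\langle H(B),A\rangle\le12\gamma$. The nuclear norm falls by $\beta$ and the rank falls by one. The change is at most $(12+\frac12-4)\gamma\beta-9\gamma\eta\le-\gamma\eta/2$.

At the starting point $B^0$, Lemma 7 and $N(2\gamma)\le N$ give $\Phi(B^0)\le CN\gamma^2$. For any $B$,
$$\|B\|_*=\|B_{(s)}\|_*+t\ge\|B^*\|_*-D+t,$$
so $\Phi(B)\ge f(B)+4\gamma(t-D)$. If the right side is negative, the hypothesis of Lemma 6 holds and $D\le CN\gamma$. Therefore $\Phi\ge-CN\gamma^2$ everywhere.

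It follows that there are at most $CN$ moves, each of weight at most 2. By Lemma 7, step 1 produces at most $CN$ messages, of total weight at most $CN+12\Lambda/\gamma$. Since $N\le\Lambda/\gamma$, the lemma follows. ∎

The next lemma controls the quantization error. Its union bound runs only over the predictor side, which is why $d$ does not enter the resolution $b$.

**Lemma 9.** *Assume (A1). With probability at least $1-\delta$, whenever QSGA computes $G$,*
$$n^{-1}\|\mathcal X^\top(\hat F-\mathcal XB)\|_{op}\le\gamma/2 .$$

*Proof.* Fix the stage $k$ and index its messages by $i$. Whenever $G$ is computed, $B$ is the sum of the matrices sent so far in the stage. Hence $\hat F-\mathcal XB=R_1+R_2$, where
$$R_1=\sum_im_i\gamma\sqrt{\mu n}\,\{Q_{m_ib}(z_i)-z_i\}\tilde v_i^\top,\qquad R_2=\sum_ih_iX_{j_i}u_i(\tilde v_i-v_i)^\top .$$
The stopping criterion guarantees $\sum_im_i\le aT2^{-k}$. By (A1),
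$$n^{-1}\|\mathcal X^\top R_2\|_{op}\le\frac{\mu\gamma\sum_im_i}{4\mu aT}\le\frac\gamma4 .$$

Now fix $j$ and a unit vector $e\in\mathbb R^{q_j}$. Then $n^{-1}R_1^\top X_je=\sum_i\zeta_i\tilde v_i$, where
$$\zeta_i=m_i\gamma\sqrt{\mu/n}\,\langle X_je,\ Q_{m_ib}(z_i)-z_i\rangle.$$
The quantities $m_i,z_i,\tilde v_i$ are determined before the $i$-th randomization, and $\|z_i\|\le1$ by (A1). By Lemma 1, the hypotheses of Lemma 13 in Appendix B hold with
$$w_i=2\pi\mu^2\gamma^2m_i/b,\qquad V=2\pi\gamma^22^{-k}/(4000\bar q).$$
Thus the probability that $\|n^{-1}R_1^\top X_je\|$ ever reaches $\gamma/8$ during the stage is at most $\exp(\frac12-2^{k+1}\bar q)$.

Let $e$ range over a $1/2$-net of the unit sphere with at most $5^q$ points. The operator norm is at most twice the maximum over this net. Hence $n^{-1}\|\mathcal X^\top R_1\|_{op}\le\gamma/4$ throughout all stages, except with probability at most
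$$p5^q\sum_{k\ge1}\exp(\tfrac12-2^{k+1}\bar q)\le4p5^q\exp(-4\bar q)\le\delta.\qquad∎$$

**Proof of Theorem 2.** We work on the event of Lemma 9 and put $\lambda'=\max\{\lambda,\xi_E/n\}$. By (7), $G$ is accurate throughout every stage with $\gamma\ge2\lambda'$. Since $\|H(0)\|_{op}\le\mu\Lambda\le2^{k_0}\lambda$, the zero matrix is $2^{k_0+1}\lambda$-stable. In both parts of the theorem, $N(\gamma)\le\bar r\wedge(K/C)$ for all $\gamma\ge\lambda$. By Lemma 8 and induction, every stage with $\gamma\ge2\lambda'$ completes without triggering the stopping criterion, and its result is $\gamma$-stable.

In part (i), $\lambda'=\lambda$, so all stages complete and $\hat B$ is $2\lambda$-stable. Lemma 7 gives the bounds on the error and the rank.

In part (ii), suppose first that some stage completes. The last completed stage has level $\gamma\le4\lambda'$ and ends with $\|G\|_{op}\le11\gamma$. By (7),
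$$\|H(\hat B)\|_{op}\le11\gamma+\gamma/2+\lambda'\le47\lambda'.$$
If no stage completes, then $2^{k_0}\lambda<2\lambda'$, and the same bound holds for $\hat B=0$. In either case $\hat B$ is a sum of at most $a\bar r$ multiples of atoms. So $\Delta=\hat B-B^*$ has rank at most $(a+1)\bar r\le K$, and therefore at most $K$ nonzero blocks. By (A2) and (5),
$$\mu^{-1}\|\Delta\|_F^2\le2f(\hat B)\le47\lambda'\sqrt{(a+1)\bar r}\,\|\Delta\|_F,$$
which proves the error bound.

It remains to count the communication. In both parts, stage $k$ has at most $a\min\{x,T2^{-k}\}$ messages, of total weight at most $aT2^{-k}$. Summing over $k$ gives at most $Cx\log(2T/x)$ messages. There is one poll per message and $O(1)$ further polls per stage, and $k_0\le Cx\log(2T/x)$.

In each message, $m$ and $\tilde v$ take at most $C(n\wedge d)\log T$ bits by (11) in Appendix B. By Lemma 1 and concavity, the quantized vectors of stage $k$ take at most
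$$Cn\sum_i\log\left(1+\frac{m_ib}n\right)\le Cnx\log(1+2^{-k}y)\ \text{ bits},\qquad y=\frac{T^2\bar q}{nx}.$$
The sum $\sum_{k\ge1}\log(1+2^{-k}y)$ is at most $y$, and it is $O(\log^2(2y))$ for $y\ge1$. It is therefore at most $C\log^2(1+\sqrt y)$. Adding these contributions gives $C\Psi(x)$, which also covers the per-worker cost of the polls. ∎

We turn to the lower bounds. Write $\mathrm{KL}$ for the Kullback–Leibler divergence and $I$ for mutual information.

**Proposition 10** (Hadar et al., 2019; Theorems 4 and 5 and inequality (10) of the arXiv version). *Let $(U,V)$ consist of $n$ independent pairs of standard Gaussian variables with correlation $\varrho$. Let $\Pi$ be the transcript of a randomized interactive protocol between two parties holding $U$ and $V$. Write $P^\varrho$ for the joint law, and $P^0$ for the law under the same protocol with independent inputs. Then*
$$\mathrm{KL}(P^\varrho_{\Pi U}\,\|\,P^0_{\Pi U})\le\varrho^2I(\Pi;U,V),$$
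*where the information is computed under $P^\varrho$.*

The following extension shows that spreading a correlation over $M_0$ players divides the value of their bits by $M_0$.

**Lemma 11.** *Player 0 holds $W$, and $U\sim N(0,I_n)$ is a function of $W$. For $1\le i\le M_0$, player $i$ holds $x_i=\tau U+e_i$, where $M_0\tau^2\le1/2$ and the $e_i\sim N(0,I_n)$ are independent of each other and of $W$. Any other players have constant inputs. Let $\Pi$ be the transcript of a deterministic protocol of length at most $\mathsf c$, in which player 0 writes $\mathsf c_0$ bits in expectation. Let $\bar P$ be the law obtained by making $W,x_1,\dots,x_{M_0}$ independent with the same marginals. Then*
$$\mathcal K:=\mathrm{KL}(P_{\Pi W}\,\|\,\bar P_{\Pi W})\le2\tau^2(\mathsf c+M_0\mathsf c_0).$$

*Proof.* A transcript $t$ occurs exactly when it is consistent with each player's input. Thus
$$\mathbf 1\{\Pi=t\}=\phi_0(t,W)\prod_{i\ge1}\phi_i(t,x_i)$$
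for indicator functions $\phi_i$. Put $\psi_i(t,U)=\mathbb E[\phi_i(t,x_i)\mid U]$ and $\bar\psi_i(t)=\mathbb E\phi_i(t,x_i)$. The $x_i$ are conditionally independent given $W$, so
$$\mathcal K=\sum_{i\ge1}\mathbb E\log\frac{\psi_i(\Pi,U)}{\bar\psi_i(\Pi)} .$$

Fix $i$ and view the protocol as one between two parties. The first holds $x_i$. The second holds $U$ and privately samples $W$ and the other inputs from their conditional law given $U$. The likelihood ratio of $(\Pi,U)$ between correlated and independent inputs is then $\psi_i/\bar\psi_i$. The squared correlation is $\tau^2/(1+\tau^2)$, so Proposition 10 bounds the $i$-th summand by $\tau^2I(\Pi;U,x_i)$.

By conditional independence given $U$,
$$\sum_iI(\Pi;x_i\mid U)\le I(\Pi;x_1,\dots,x_{M_0}\mid U)\le\mathsf c.$$
Consequently,
$$\mathcal K\le\tau^2\{M_0I(\Pi;W)+\mathsf c\}<\infty.\tag{10}$$

Let $R$ be the law of the transcript under $\bar P$ when the bits of player 0 are replaced by fair coin flips. If $t$ contains $|t|_0$ bits of player 0, then $\bar P(t\mid W)\le2^{|t|_0}R(t)$. Hence
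$$I(\Pi;W)\le\mathbb E\log\frac{P(\Pi\mid W)}{R(\Pi)}\le\mathcal K+\mathsf c_0.$$
Substitute this into (10) and use $M_0\tau^2\le1/2$. ∎

**Lemma 12.** *Let $\omega=24\varepsilon/\sqrt r$. Suppose the coefficients of $r_0\ge r/4$ disjoint groups of predictors are $\omega\theta_1,\dots,\omega\theta_{r_0}$. Suppose each $\theta_l$ is uniform on a set $\Theta$ with $|\Theta|\ge2$ and pairwise distances at least $1/2$. Let $\hat B^{(l)}$ be the part of $\hat B$ for group $l$. If $\mathbb P(\|\hat B-B^*\|_F\le\varepsilon)\ge0.9$, then*
$$\frac1{r_0}\sum_lI(\theta_l;\hat B^{(l)})\ge\frac1{13}\log|\Theta| .$$

*Proof.* Decode $\theta_l$ by the point of $\Theta$ nearest to $\hat B^{(l)}/\omega$. A mistake requires an error of at least $\omega/4$ in that group. On the event $\|\hat B-B^*\|_F\le\varepsilon$, there are therefore at most $16\varepsilon^2/\omega^2=r/36\le r_0/9$ mistakes. So the average probability of a mistake is at most $0.2$. By Fano's inequality and concavity of the binary entropy $h_2$, the average information is at least $0.8\log|\Theta|-h_2(0.2)$. Finally, $h_2(0.2)\le0.722\log2\le0.722\log|\Theta|$. ∎

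We also need a $1/2$-separated subset of the unit sphere of $\mathbb R^q$ with at least $2^{q/2}$ points. For $q=1$, take $\{\pm1\}$. For $q\ge2$, a maximal separated set projects to a $1/2$-cover of the unit ball of $\mathbb R^{q-1}$, so it has at least $2^{q-1}$ points.

**Proof of Theorem 4.** *Step 1: the groups.* Let $M_0=\lfloor(r\wedge M)/2\rfloor\ge(r\wedge M)/3$. Choose one design column $x_i$ from each of the first $M_0$ workers. On each of the next $M_0$ workers, form $g_0=\lfloor r/(2M_0)\rfloor$ disjoint groups of $p_0=\lfloor p/(Mg_0)\rfloor$ predictors. There are $r_0=M_0g_0\in[r/4,r/2]$ groups in all.

If $r\le M$, then $g_0=1$. Otherwise $Mg_0\le3r/2\le p$. In both cases $p_0\ge\max\{1,p/(3(r\vee M))\}$.

Let $W_l\in\mathbb R^{n\times p_0q}$ collect the columns of group $l$. Let $\Theta\subset\mathbb R^{p_0q}$ consist of the vectors that are supported on one predictor and belong there to the separated set above. Then
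$$\log|\Theta|\ge c\{q+\log(p/(r\vee M))\}.$$

*Step 2: the models.* With $\omega$ as in Lemma 12, put
$$\kappa=\tfrac12\min\{\Lambda/\sqrt{M_0},\ \sigma\},\qquad\alpha=\kappa/\sqrt{\sigma^2-\kappa^2},\qquad\rho=\omega/\kappa .$$
Then $\alpha^2\le1/3$. If the constant in the hypothesis is small enough, also $r_0\rho^2\le288\varepsilon^2/\kappa^2\le1/4$ and $r\omega\le\Lambda$.

Draw $\theta_1,\dots,\theta_{r_0}$ independently and uniformly from $\Theta$. Independently, let $y_0,e_1,\dots,e_{M_0}$ and all design columns other than the $x_i$ be independent $N(0,I_n)$ vectors. Set
$$x_i=M_0^{-1/2}\Big(\alpha y_0-\rho\sum_lW_l\theta_l\Big)+e_i .$$
The first column of $Y$ is $y=\sigma\sqrt{1+\alpha^2}\,y_0$. Its other columns are independent $N(0,\sigma^2I_n)$ vectors.

We check that, given $\theta$, this model belongs to $\mathcal P$. Let
$$\chi=M_0^{-1/2}\sum_ix_i+\rho\sum_lW_l\theta_l=\alpha y_0+M_0^{-1/2}\sum_ie_i .$$
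The design is equivalent to $\chi$, the differences $e_i-e_{i'}$, and the remaining columns. The last two collections are independent of $(y_0,\chi)$. Gaussian conditioning shows that $y-\kappa\chi$ is $N(0,\sigma^2I_n)$ and independent of the design.

Thus $x_i$ has coefficient $\kappa/\sqrt{M_0}$ and group $l$ has coefficient $\omega\theta_l$. It follows that $\mathrm{rank}(B^*)=M_0+r_0\le r$ and $\|B^*\|_*=\kappa\sqrt{M_0}+r_0\omega\le\Lambda$.

After an orthogonal change of coordinates, a row of the design equals $(I+Z)w$. Here $w$ has independent coordinates with variances in $[1,4/3]$, and $\|Z\|_{op}=\rho\sqrt{r_0}\le1/2$. So the spectrum of $\Sigma$ lies in $[1/4,3]$.

*Step 3: the information bound.* Consider a protocol of total cost $\mathsf c$ that attains accuracy $\varepsilon$. Fix $l$. Let $\mathcal Z$ consist of $Y$, all randomness of the protocol, the $\theta_{l'}$ with $l'\ne l$, and all design columns except $W_l$ and the $x_i$. Then $\mathcal Z$ is independent of $(\theta_l,W_l,e_1,\dots,e_{M_0})$.

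Condition on $(\mathcal Z,\theta_l)$, and subtract from each $x_i$ the part determined by $\mathcal Z$. This is the setting of Lemma 11, with $W=W_l$, $U=-W_l\theta_l$ and $\tau=\rho/\sqrt{M_0}$. The law $\bar P$ does not depend on $\theta_l$, so the mean divergence from $\bar P$ bounds the conditional information about $\theta_l$. Moreover, $\hat B^{(l)}$ is a function of $(\Pi,W_l,\mathcal Z)$. Therefore
$$I(\theta_l;\hat B^{(l)})\le I(\theta_l;\Pi,W_l\mid\mathcal Z)\le2\rho^2(\mathsf c/M_0+\mathsf c_l),$$
where $\mathsf c_l$ is the expected number of bits written by the owner of group $l$.

The groups are spread evenly over $M_0$ workers, so the average of the $\mathsf c_l$ is at most $\mathsf c/M_0$. Lemma 12 now gives $4\rho^2\mathsf c/M_0\ge\frac1{13}\log|\Theta|$. Since
$$\frac{M_0}{\rho^2}=\frac{r\min\{\Lambda^2,M_0\sigma^2\}}{2304\,\varepsilon^2},$$
this proves (4).

*Step 4: the pooled data.* Take $\Sigma=I$ and $r$ groups of $\lfloor p/r\rfloor$ predictors. Let $\Theta$ consist of the atoms $[j,u,v]$ of a group in which the longer of $u$ and $v$ ranges over a separated set and the other is fixed. Then $|\Theta|\ge\lfloor p/r\rfloor2^{(q\vee d)/2}$.

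Give the groups independent coefficients $\omega\theta_l$. These models belong to $\mathcal P$ because $r\omega\le\Lambda$. Condition on the other groups' coefficients and compare with the model in which group $l$ has coefficient zero. This gives $I(\theta_l;X,Y)\le n\omega^2/(2\sigma^2)$. Lemma 12 then forces $\varepsilon^2\ge c\sigma^2r\{d+q+\log(p/r)\}/n$. ∎

**Proof of Corollary 5.** The lower bound follows from (4). For the upper bound, we use the following fact (Davidson and Szarek, 2001). The largest singular value of an $m\times m'$ standard Gaussian matrix is at most $\sqrt m+\sqrt{m'}+t$ with probability at least $1-e^{-t^2/2}$. For $m\ge m'$, the smallest is at least $\sqrt m-\sqrt{m'}-t$ with the same probability.

Let $C_0$ be the constant of Theorem 2 for $\mu=16$. The range of $\varepsilon$ forces $n$ to exceed a large multiple of $r(q+\log p)$. A union bound over sets of predictors then gives (A1) and (A2), with $\mu=16$ and $K=\lceil C_0r\rceil$, with probability at least $0.98$.

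Under (A1), $\|X_j^\top E\|_{op}$ is at most $\sigma\sqrt{\mu n}$ times the norm of a $q\times d$ standard Gaussian matrix. Hence, with probability at least $1-\delta$, $\xi_E/n$ is at most $\sigma$ times the right side of (3).

Take $\delta=0.02$, $\bar r=r$ and $\lambda=\varepsilon/\sqrt{C_0r}$. The lower bound on $\varepsilon$ gives $\xi_E\le n\lambda$ on these events. Theorem 2(ii) yields accuracy $\varepsilon$ with probability at least $0.9$, at a total cost of at most $C\{T^2\bar q+r(M+d\log T)\log T\}$. Here $T=\sqrt{C_0}\,T_\varepsilon$. We halt the protocol if (A1) fails or this budget is exceeded, so the cost bound holds in the worst case. ∎

## Appendix B. Further technical details

**Proof of Lemma 1.** Coding each coordinate with a self-delimiting binary code and using concavity, we can transmit any $w\in\mathbb Z^n$ with at most
$$Cn\log(2+\|w\|_1/n)\ \text{ bits}.\tag{11}$$
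For $\nu>n$, the rounded vector has $\ell_1$ norm at most $\sqrt{\nu n}+n$, so (11) gives the stated length. Hoeffding's lemma bounds the moment generating function by $\exp(\|w\|^2/(8\nu))$.

For $\nu\le n$, the length is $\nu\le n\log_2(1+\nu/n)$. Also $\mathbb E\,s_ig_i=\sqrt{2/\pi}\,z$, so $Q_\nu(z)$ is unbiased. Let $Z=s_i\langle w,g_i\rangle$, and let $Z'$ be an independent copy. Since $|Z|=|\langle w,g_i\rangle|$, Jensen's inequality and convexity give
$$\mathbb Ee^{Z-\mathbb EZ}\le\mathbb E\cosh(Z-Z')\le\mathbb E\cosh(2Z)=e^{2\|w\|^2}.$$
Replace $w$ by $\sqrt{\pi/2}\,w/\nu$ and multiply over $i$. ∎

**Proof of (8).** This is Maurey's argument, as in the transfer principle of Oliveira (2016). Write the SVD of $\Delta=B-B^*\ne0$ as $\sum_i\beta_iA_i$. Let $\tilde\Delta$ be the average of $K$ independent matrices, each equal to $\|\Delta\|_*A_i$ with probability $\beta_i/\|\Delta\|_*$. Then $\mathbb E\tilde\Delta=\Delta$, and $\tilde\Delta$ has at most $K$ nonzero blocks. By (A2) and (A1),
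$$\|\Delta\|_F^2\le\mathbb E\|\tilde\Delta\|_F^2\le\frac\mu n\mathbb E\|\mathcal X\tilde\Delta\|_F^2\le\frac\mu n\|\mathcal X\Delta\|_F^2+\frac{\mu^2\|\Delta\|_*^2}K.\qquad∎$$

**Lemma 13.** *Let $\zeta_i$ be real random variables adapted to a filtration $(\mathcal F_i)$. Let $w_i\ge0$ and $v_i\in\mathbb R^d$ be predictable, with $\|v_i\|\le1$ and $\sum_iw_i\le V$ almost surely. If $\mathbb E[e^{x\zeta_i}\mid\mathcal F_{i-1}]\le e^{x^2w_i/2}$ for all real $x$, then for $y>0$,*
$$\mathbb P\Big(\Big\|\sum_{i\le t}\zeta_iv_i\Big\|\ge y\text{ for some }t\Big)\le\exp\Big(\frac12-\frac{y^2}{4V}\Big).$$

*Proof.* We use the method of mixtures, as in Abbasi-Yadkori et al. (2011). Put $S_t=\sum_{i\le t}\zeta_iv_i$ and $\Gamma_t=\sum_{i\le t}w_iv_iv_i^\top$. For each $\theta$, the process $\exp(\langle\theta,S_t\rangle-\theta^\top\Gamma_t\theta/2)$ is a supermartingale starting at one. So is its average over $\theta\sim N(0,I_d/V)$, which equals
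$$\det(I+\Gamma_t/V)^{-1/2}\exp\big\{S_t^\top(VI+\Gamma_t)^{-1}S_t/2\big\}.$$
Since $\mathrm{tr}\,\Gamma_t\le V$, this is at least $\exp\{-1/2+\|S_t\|^2/(4V)\}$. The maximal inequality for nonnegative supermartingales completes the proof. ∎
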